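# The exact tradeoff between convergence speed and noise amplification in horizon-free linear first-order algorithms: the limits of averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much gradient noise can be averaged out at a given convergence speed. We consider all linear first-order algorithms, i.e., those whose stepsizes, momentum parameters, and averaging weights are fixed in advance, under additive white Gaussian noise. The objective is smooth and strongly convex with a Lipschitz Hessian, and the error bound must hold for every dimension, initial point, and sufficiently large iteration count $t$. We prove that a fraction $s$ of the optimal convergence exponent and a fraction $e$ of the optimal statistical efficiency can be attained together if and only if $\sqrt{s}+\sqrt{e}\le 1$. Lagging $d=at^\beta$ iterations behind the optimal rate, with $1/2<\beta<1$, asymptotically buys an average of $\beta d^2/(4t)$ samples and no more, whereas a moving window buys $d$ samples on quadratic problems. With a lag of $O(\sqrt t)$, the noise term in the bound cannot tend to zero. The optimal tradeoffs are attained by interleaving the triple momentum method with short runs of gradient descent that are averaged over a moving window.**

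***Index Terms*— Averaging, convex optimization, fundamental limitations, noisy gradients, triple momentum method.**

## I. Introduction

Momentum speeds up first-order optimization [1]–[3], but it also amplifies errors in the gradient. For algorithms with constant parameters, this tension has been quantified in detail [4]–[6]. The classical remedy is to average the iterates [7], which reduces variance but makes the output depend on older and less accurate points.

Samuelson and Jovanović [8] quantified this exchange for the heavy-ball method on quadratic problems. A full-history average has vanishing variance and a sub-linear rate. A long moving window of length $d$ keeps the linear rate, lags by about $d$ iterations, and has variance of order $1/d$. On quadratics, tail averaging [9] and gradient transport [10] even combine a linear rate with $O(1/t)$ variance. These results rely on the gradient being affine. For other objectives, the average of noisy iterates is biased [11].

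Beyond quadratics, an accelerated linear rate has been combined with a noise term of order $1/t$, up to constant or logarithmic factors, by tuning the algorithm to the horizon or to the initial error [12]–[14]. Tail-averaged Nesterov's method attains the optimal covariance with a tuned burn-in and large batches [15]. A doubling trick removes dependence on the horizon, with a loss in both the exponent and the variance. The standard lower bounds treat convergence [16] and noise [17] separately, so they do not say whether such losses are necessary. The costs of an unknown horizon identified in [18], [19] concern the last iterate and do not apply to averaged outputs.

We find the exact asymptotic tradeoff for smooth strongly convex objectives with a Lipschitz Hessian and dimension-independent error bounds. The result covers every algorithm whose coefficients are fixed in advance, with arbitrary memory, time variation, and output averaging. The tradeoff does not depend on the condition number, and it is much more severe than on quadratics. In particular, no fixed window, however long, brings the worst-case error of such an algorithm below a fixed floor while retaining the optimal rate.

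Our lower bound modifies the hard function of Drori and Taylor [16] by inserting dead zones, a device used for randomized algorithms in [20]. The new step is to show that gradients evaluated at low-variance points contribute almost nothing to linear convergence, while only these gradients can locate the minimizer accurately. The resulting scheduling problem resembles the conversion of fixed-deadline algorithms into interruptible ones [21]. Our upper bound uses the known Lyapunov function of the triple momentum method [3], [22] and the linearization argument of [7].

Section II formulates the problem, Section III states the results, and Section IV compares them with standard schedules. Section V offers closing remarks, and the appendix contains all proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $\|X\|_{L_2}:=(\mathbb E\|X\|^2)^{1/2}$. Constants denoted by $C$ may change from line to line. These constants, and all $O(\cdot)$ and $o(\cdot)$ terms in the iteration count, are uniform in the objective, the dimension, and the initial point.

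## II. Motivation and background

Fix $0<m<L$, $M>0$, and $\sigma>0$, and let $\kappa:=L/m$. Let $\mathcal F$ be the class of twice differentiable functions $f\colon\mathbb R^n\to\mathbb R$, in any dimension $n$, such that
$$mI\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$$
for all $x$ and $y$. The minimizer of $f$ is $x^\star$. At iteration $t$, the algorithm selects a point $x^t$ and receives
$$g^t=\nabla f(x^t)+w^t, \tag{1}$$
where the $w^t$ are independent $\mathcal N(0,(\sigma^2/n)I)$ vectors. Thus $\mathbb E\|w^t\|^2=\sigma^2$.

### A. Linear algorithms

A *linear algorithm* generates iterates $x^t$ and outputs $z^t$ according to
$$x^t=x^0-\sum_{k<t}h_{tk}\,g^k,\qquad z^t=x^0-\sum_{k<t}\bar h_{tk}\,g^k. \tag{2}$$
The real coefficients may depend on $m$, $L$, $M$, and $\sigma$, but not on $n$, $f$, $x^0$, or the observations. This class contains gradient descent and momentum methods with arbitrary schedules. It allows mini-batches, scheduled restarts, extrapolation between parallel runs, and any averaging scheme with prescribed weights, including those in [8].

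### B. Convergence rate

Without noise, the best dimension-independent rate for smooth strongly convex problems is
$$\rho:=1-1/\sqrt\kappa,$$
as shown in [16]. It is attained by the triple momentum method [3], which can be written as [22]
$$\begin{aligned}v^{k+1}&=\rho\, v^k+(1-\rho)\,(y^k-g/m)\\ y^{k+1}&=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(y^k-g/L)+\frac{2}{\sqrt\kappa+1}\,v^{k+1}.\end{aligned} \tag{3}$$
Here $v^0=y^0=x^0$, $g$ is the gradient observed at $y^k$, and $v^k$ is the estimate of $x^\star$.

### C. Noise amplification

We say that an algorithm has *lag* $d_t$ and *effective sample size* $N_t>0$ if, for all sufficiently large $t$,
$$\mathbb E\|z^t-x^\star\|^2\le\rho^{2(t-d_t)}\|x^0-x^\star\|^2+\frac{\sigma^2}{m^2N_t}\quad\text{for all } f\in\mathcal F\text{ and all } x^0. \tag{4}$$
The bound remains true if $d_t$ is increased or $N_t$ is decreased. Its last term is the error of an average of $N_t$ samples when $f(x)=\frac m2\|x-x^\star\|^2$, so full statistical efficiency corresponds to $N_t=t$. Since one algorithm must satisfy (4) at all large times, the guarantee is horizon-free.

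If only quadratics are considered, the formulas in [8] show that a long window of length $d$ gives $d_t=d+O(1)$ and $N_t\approx d$. We ask which pairs $(d_t,N_t)$ are possible on $\mathcal F$.

We also need the closed-loop form of (2). Fix $\lambda\in[m,L]$ and let $x^0=0$. If $g^k=\lambda x^k+\tilde w^k$ in some group of coordinates, for an arbitrary sequence $\tilde w^k$, then induction on $t$ shows that in those coordinates
$$x^t=-\sum_{k<t}c_{tk}(\lambda)\,\tilde w^k,\qquad z^t=-\sum_{k<t}\bar c_{tk}(\lambda)\,\tilde w^k. \tag{5}$$
The coefficients depend only on the algorithm and on $\lambda$. Let
$$J^t(\lambda):=\sum_{k<t}c_{tk}(\lambda)^2,\qquad V^t(\lambda):=\sum_{k<t}\bar c_{tk}(\lambda)^2 .$$
For $f(x)=\frac\lambda2\|x\|^2$, the variances of $x^t$ and $z^t$ are $\sigma^2J^t(\lambda)$ and $\sigma^2V^t(\lambda)$. Hence (4) implies
$$V^t(\lambda)\le 1/(m^2N_t). \tag{6}$$

## III. Main results

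We first consider algorithms that attain a fraction $s$ of the optimal exponent and a fraction $e$ of the optimal efficiency.

**Theorem 1:** Let $s,e\in(0,1)$. There is a linear algorithm that satisfies (4) with
$$t-d_t=(s+o(1))\,t,\qquad N_t=(e+o(1))\,t$$
if and only if
$$\sqrt s+\sqrt e\le1. \tag{7}$$

Condition (7) involves none of the problem parameters. It applies however small the constant $M>0$ is, even though it fails for quadratics.

At full speed, (7) leaves no efficiency. Theorem 2 resolves this corner of the tradeoff, where the lag is sub-linear in $t$.

**Theorem 2:**

(i) Let $\beta\in(1/2,1)$ and $a,b>0$. There is a linear algorithm that satisfies (4) with
$$d_t=(a+o(1))\,t^\beta,\qquad N_t=(b+o(1))\,t^{2\beta-1}$$
if and only if $b\le\beta a^2/4$.

(ii) There is a constant $N_\star$, depending only on $m$, $L$, $M$, and $\sigma$, with the following property. If a linear algorithm satisfies (4) with $d_t\le(a+o(1))\sqrt t$ for some $a\ge0$, then
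$$\liminf_{t\to\infty}N_t\le\max\{N_\star,\,a^2\}.$$

In the range of part (i), a lag $d$ is worth $\beta d^2/(4t)$ samples. The noise term can vanish when the lag grows as any power of $t$ above $1/2$, and it cannot vanish at the power $1/2$. A fixed window has a bounded lag, so part (ii) with $a=0$ gives the following.

**Corollary 1:** Suppose that, for some constants $C$ and $V$ and all sufficiently large $t$, a linear algorithm satisfies
$$\mathbb E\|z^t-x^\star\|^2\le C\rho^{2t}\|x^0-x^\star\|^2+V\quad\text{for all } f\in\mathcal F\text{ and all } x^0.$$
Then $V\ge\sigma^2/(m^2N_\star)$, regardless of the value of $C$.

On quadratics, a longer window makes $V$ arbitrarily small at the cost of a larger $C$. Corollary 1 rules this out on $\mathcal F$. We make no attempt to optimize $N_\star$.

We next describe an optimal algorithm. It has parameters $\beta\in(1/2,1]$ and $\gamma>0$, with $\gamma<1$ if $\beta=1$. Each gradient evaluation is spent either on a step of (3) or within a *block* of gradient descent steps. Let $S(t)$ count how many of the first $t$ evaluations belong to blocks, and let $u_t:=t^{(2\beta-1)/10}$. Whenever no block is in progress at time $t$, the algorithm proceeds as follows.

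- If $S(t)\ge\gamma t^\beta$, it takes one step of (3).
- Otherwise, it starts a block at the current estimate $v^k$. The block runs noisy gradient descent with stepsize $1/(Lu_t^6)$ for $\lceil u_t^7\rceil+\lceil u_t^9\rceil$ steps and retains its last $\lceil u_t^9\rceil$ query points. It does not alter the state of (3).

The output $z^t$ is the average of the retained points of all blocks contained in the time window $[t-\gamma t^\beta,\,t]$. If there is no such block, $z^t=x^0$. The schedule is deterministic, so the algorithm has the form (2).

**Theorem 3:** Let $a=2\gamma$ if $\beta<1$, and $a=1-(1-\gamma)^2$ if $\beta=1$. For all sufficiently large $t$, all $f\in\mathcal F$, and all $x^0$, the above algorithm satisfies
$$\mathbb E\|z^t-x^\star\|^2\le\rho^{2(t-d_t)}\|x^0-x^\star\|^2+\frac{\sigma^2\,\mathrm{trace}(H^{-2})}{n\,N_t}, \tag{8}$$
where $H:=\nabla^2f(x^\star)$, $d_t=(a+o(1))\,t^\beta$, and $N_t=(\beta\gamma^2+o(1))\,t^{2\beta-1}$.

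The last term in (8) is the Polyak–Juditsky variance [7] of the given objective with $N_t$ samples. The optimal tradeoffs are therefore the same whether efficiency is measured in the worst case or instance by instance.

All of our lower bounds follow from one lemma. It shows that every linear algorithm must divide its gradient evaluations between two tasks, as the above algorithm does.

**Lemma 1:** For each $\epsilon\in(0,1)$, there are $m'\in(m,L)$ and $\eta,C_0,N_0>0$, depending only on $m$, $L$, $M$, $\sigma$, and $\epsilon$, with the following property. Given a linear algorithm, call a time $k\ge1$ *quiet* if $J^k(m')\le\eta^2$ and *loud* otherwise. Let $G(t)$ be the number of quiet times in $\{1,\dots,t\}$. Suppose that (4) holds at time $T$ with $N_0\le N_T\le T$. If an integer $t\in[0,T]$ satisfies
$$t-(1-\epsilon)\,G(t)\le T-d_T-C_0\log T, \tag{9}$$
then
$$G(T)-G(t)\ge(1-\epsilon)\,N_T. \tag{10}$$

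The left-hand side of (9) is essentially the number of loud iterations up to time $t$. An algorithm thus needs about $T-d_T$ loud iterations *followed by* about $N_T$ quiet ones. Quiet iterations made for an earlier output delay convergence, and they come too early to help a much later output.

## IV. An example

We compare three schedules that attain a fraction $s$ of the optimal exponent.

With a known horizon $T$, one can run (3) for $sT$ steps and spend the remaining steps on one averaged block. The estimates in Appendix B, applied to this block, give $e=1-s$ at that horizon.

The doubling trick repeats this recipe. Suppose that epoch $j$ brings the total number of momentum steps to $2^jA$ and then runs a block of length $2^jB$, and that the output is the average of the last completed block. Just before epoch $j+1$ ends, the elapsed time is about $2^j(2A+4B)$. The resulting guarantee has $2s+4e=1$.

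The algorithm of Theorem 3, with $\beta=1$ and $\gamma=1-\sqrt s$, attains equality in (7). The efficiencies are as follows.

| Speed $s$ | Known horizon | Doubling trick | Best horizon-free linear algorithm |
|---|---|---|---|
| 0.01 | 0.99 | 0.245 | 0.81 |
| 0.25 | 0.75 | 0.125 | 0.25 |
| 0.50 | 0.50 | 0 | 0.086 |
| 0.90 | 0.10 | not attained | 0.0026 |

For $s=1/4$, the optimal algorithm spends half of its gradients on blocks and averages over the most recent half of its history. Retaining 90% of the optimal exponent multiplies the noise term by about $380$, compared with $10$ for a known horizon.

## V. Concluding remarks

For linear algorithms on smooth strongly convex objectives with a Lipschitz Hessian, we have determined the asymptotic tradeoff between convergence speed and noise amplification in horizon-free error bounds. Moving-window averaging attains it when applied to dedicated low-variance iterates rather than to the momentum iterates. Our lower bounds use high dimensions and distant initial points, and they do not cover rules that adapt to the observed gradients. They also apply without a Lipschitz Hessian, but we do not know the sharp constants for that larger class.

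## Appendix

### A. Proof of Theorems 1 and 2

*Proof:* Since $\mathrm{trace}(H^{-2})\le n/m^2$, sufficiency follows from Theorem 3. We take $\beta=1$ and $\gamma=1-\sqrt s$ for Theorem 1, and $\gamma=a/2$ for Theorem 2(i).

We prove the three necessity statements together. Fix $\epsilon\in(0,1)$ and $\beta\in[1/2,1]$. Suppose that (4) holds with $d_t\le(a+o(1))t^\beta$ and $N_t=bt^{2\beta-1}$, where $b>0$. Assume that $a,b<1$ if $\beta=1$, and that $b\ge N_0$ if $\beta=1/2$. Then Lemma 1 applies at all large $T$. Let
$$\Gamma(t):=(1-\epsilon)G(t),\qquad \gamma:=\liminf_{t\to\infty}\Gamma(t)/t^\beta .$$
For $t=T$, inequality (10) is false, so (9) is false. Thus $\Gamma(T)<d_T+C_0\log T$, and $0\le\gamma\le a$.

Let $\omega_0:=a-\gamma$ if $\beta<1$, and $\omega_0:=(a-\gamma)/(1-\gamma)<1$ if $\beta=1$. Choose $\omega>\omega_0$, with $\omega<1$ if $\beta=1$, and set $t=\lfloor T-\omega T^\beta\rfloor$. By the definition of $\gamma$,
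$$t-\Gamma(t)\le\begin{cases}T-(\omega+\gamma-o(1))\,T^\beta,&\beta<1\\ T-(\omega+\gamma(1-\omega)-o(1))\,T,&\beta=1.\end{cases}$$
In both cases the limiting coefficient exceeds $a$, so (9) holds for large $T$. Since $T^\beta-t^\beta=(\beta\omega+o(1))T^{2\beta-1}$, Lemma 1 gives, for all $T$ above some $T_1$,
$$\Gamma(T)-\Gamma(t)\ge(1-\epsilon)^2\,b\,T^{2\beta-1}\ge\frac{(1-\epsilon)^3b}{\beta\omega}\,(T^\beta-t^\beta).$$
We apply this inequality repeatedly, replacing $T$ by $t$, until the argument is at most $T_1$. The sum telescopes, and letting $T\to\infty$ yields $\gamma\ge(1-\epsilon)^3b/(\beta\omega)$. Letting $\omega\downarrow\omega_0$ gives
$$(1-\epsilon)^3\,b\le\beta\gamma\omega_0. \tag{11}$$

If $\beta<1$, then $\gamma\omega_0=\gamma(a-\gamma)\le a^2/4$. If $\beta=1$ and $s=1-a$, then
$$\gamma\omega_0=1+s-(1-\gamma)-\frac{s}{1-\gamma}\le(1-\sqrt s)^2 .$$
For Theorems 1 and 2(i), we apply (11) with $b$ slightly below the stated coefficient of $N_t$. We then let $b$ approach that coefficient and $\epsilon\to0$.

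For Theorem 2(ii), take $\beta=\epsilon=1/2$ and $N_\star:=N_0$. By (11), every $b$ with $N_\star\le b<\liminf N_t$ satisfies $b\le a^2$. This proves the claim. ∎

### B. Proof of Theorem 3

*Proof:* We translate so that $x^\star=0$ and $f(0)=0$. Dividing $f$ and the noise by $m$, we also assume that $m=1$ and $L=\kappa$.

*Step 1: The momentum sequence.* In this step, $w^k$ is the noise in the $k$th step of (3). The function $h:=f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. For a point $y$, define
$$p:=\nabla h(y),\qquad \hat y:=y-\frac{p}{\kappa-1},\qquad \psi:=h(y)-\frac{\|p\|^2}{2(\kappa-1)}.$$
The standard inequality $h(y')\ge h(y)+\langle p,y'-y\rangle+\|p'-p\|^2/(2(\kappa-1))$ [2, Theorem 2.1.5] is equivalent to
$$\psi'\ge\psi+\langle p,\hat y'-\hat y\rangle. \tag{12}$$
Taking $y=0$ shows that $\psi'\ge0$.

For $k\ge1$, let $\tilde v^{k}:=v^{k}-\rho\,w^{k-1}/(2\sqrt\kappa)$. Then (3) reads
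$$v^{k+1}=\rho v^k-\frac{p^k+w^k}{\sqrt\kappa},\qquad y^{k}=\rho^2\hat y^{k-1}+\frac{2}{\sqrt\kappa+1}\,\tilde v^k .$$
Apply (12) at $y=y^k$ with $y'=y^{k-1}$ and with $y'=0$. Adding these inequalities with weights $\rho^2$ and $1-\rho^2$ gives
$$\psi^k-\rho^2\psi^{k-1}\le\langle p^k,\hat y^k-\rho^2\hat y^{k-1}\rangle=\frac{2\langle p^k,\tilde v^k\rangle}{\sqrt\kappa+1}-\frac{\|p^k\|^2}{\kappa-1}.$$
Let $W_k:=(\|\tilde v^k\|^2+(1-1/\kappa)\psi^{k-1})^{1/2}$. Multiplying the last inequality by $1-1/\kappa$ yields
$$\|\rho\tilde v^k-p^k/\sqrt\kappa\|^2+(1-1/\kappa)\,\psi^k\le\rho^2W_k^2 .$$
The vectors $\tilde v^{k+1}$ and $\rho\tilde v^k-p^k/\sqrt\kappa$ differ in norm by at most $\|w^{k-1}\|+2\|w^k\|$. Hence
$$W_{k+1}\le\rho W_k+\|w^{k-1}\|+2\|w^k\|.$$
Since $W_1\le C(\|x^0\|+\|w^0\|)$, we obtain
$$\|v^k\|_{L_2}\le C(\rho^k\|x^0\|+\sigma). \tag{13}$$

*Step 2: The schedule.* Write $u:=u_t$. A block starts at time $t'$ only if $S(t')<\gamma t'^\beta$, so $S(t)\le\gamma t^\beta+O(u^9)$. Whenever $\gamma t^\beta-S(t)$ is positive, the next evaluation belongs to a block. The increments of $\gamma t^\beta$ are eventually smaller than one, so this difference is bounded above. Therefore
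$$S(t)=\gamma t^\beta+O(u^9).$$

Throughout the window, $u_{t'}=\Theta(u)$. The window contains
$$\gamma\big(t^\beta-(t-\gamma t^\beta)^\beta\big)+O(u^9)=(\beta\gamma^2+o(1))\,u^{10}$$
block evaluations, in $O(u)$ blocks. Discarding incomplete blocks and unretained points removes $O(u^9)$ of them. The output thus averages $N=(\beta\gamma^2+o(1))t^{2\beta-1}$ points. The number of steps of (3) completed before the window is
$$k_0=t-\gamma t^\beta-\gamma(t-\gamma t^\beta)^\beta+O(u^9)=t-(a+o(1))\,t^\beta .$$

*Step 3: The average.* Consider a block in the window. It has stepsize $\alpha=\Theta(u^{-6})$ and starts at $v^k$ for some $k\ge k_0$. Let $\bar x^i$ be the gradient descent sequence with the same stepsize and noise, but started at $0$.

Since $\alpha\le1/L$, the map $x\mapsto x-\alpha\nabla f(x)$ is $(1-\alpha)$-Lipschitz. Each retained point therefore differs from the corresponding $\bar x^i$ by at most $\exp(-u/C)\|v^k\|$. Let $\bar z$ be the average of these $\bar x^i$ over the blocks in the window. By (13),
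$$\|z^t-\bar z\|_{L_2}\le C\exp(-u/C)\,(\rho^{k_0}\|x^0\|+\sigma). \tag{14}$$

Contraction, symmetry of the noise, and $\mathbb E\|w^i\|^4\le3\sigma^4$ give
$$\begin{aligned}\mathbb E\|\bar x^{i+1}\|^2&\le(1-\alpha)\,\mathbb E\|\bar x^i\|^2+\alpha^2\sigma^2\\ \mathbb E\|\bar x^{i+1}\|^4&\le(1-\alpha)\,\mathbb E\|\bar x^i\|^4+6\alpha^2\sigma^2\,\mathbb E\|\bar x^i\|^2+3\alpha^4\sigma^4 .\end{aligned}$$
Hence $\mathbb E\|\bar x^i\|^2\le\alpha\sigma^2$ and $\mathbb E\|\bar x^i\|^4\le9\alpha^2\sigma^4$. Because the Hessian is Lipschitz,
$$H\bar x^i=-w^i+\frac{\bar x^i-\bar x^{i+1}}{\alpha}-\Delta^i,\qquad\|\Delta^i\|\le\frac M2\|\bar x^i\|^2 .$$

We average this identity over the $N$ retained indices. The middle term telescopes within each block to a vector with $L_2$ norm $O(\alpha^{-1/2})=O(u^3)$. Its total contribution is $O(u\cdot u^3/N)=O(u^{-6})$. The last term contributes $O(\alpha)=O(u^{-6})$. Since the noise vectors are independent and $\mathrm{trace}(H^{-2})/n\ge1/L^2$,
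$$\|\bar z\|_{L_2}\le(1+O(1/u))\,\sigma\sqrt{\mathrm{trace}(H^{-2})/(nN)} .$$
Combining this with (14) and $(X+Y)^2\le(1+1/u)X^2+(1+u)Y^2$ proves (8) for large $t$, with $d_t=t-k_0$ and $N_t=(1-o(1))N$. ∎

### C. Proof of Lemma 1

*Proof:* We construct an objective whose minimizer is shifted by a small perturbation. With substantial probability, this perturbation is visible only at quiet times after $t$.

By continuity, we can choose $m<m'<L'<L$ and $\tau>0$ such that, with $\rho':=1-\sqrt{m'/L'}$,
$$m'\le(1+\epsilon/4)\,m,\qquad \rho'(\rho'-\tau)\ge\rho^{2+\epsilon}. \tag{15}$$
Set
$$D:=\lceil2/\epsilon\rceil,\quad \eta:=\frac{\tau}{L\sqrt D},\quad K:=\frac{16}{\epsilon},\quad r:=\frac{\sigma\eta}{2}\exp(-288K^2),\quad C_0:=\frac{4}{\log(1/\rho)},$$
and let $\theta:=K\sigma/(m\sqrt{N_T})$ and $\nu:=1/T$. Below, we need $T$ to be large and $\theta$ to be small, with thresholds that depend only on $m$, $L$, $M$, $\sigma$, and $\epsilon$. Since $N_0\le N_T\le T$, both requirements hold if $N_0$ is large enough. Throughout, $x^0=0$.

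*Step 1: A chain with dead zones.* Consider $q\le T+1$ coordinates, each of which is either

- *tight*, with $(m_j,L_j,\tau_j)=(m,L,0)$; or
- *padded*, with $(m_j,L_j,\tau_j)=(m',L',\tau)$.

Let $\rho_j:=1-\sqrt{m_j/L_j}$ and $\mu_j:=\sqrt{m_jL_j}$. Define positive numbers $A_1,\dots,A_{q+1}$ by
$$A_q=T^6,\qquad A_{j+1}=\rho_j(\rho_j-\tau_j-2\nu)\,A_j. \tag{16}$$
For $j\le q$, define $0<\delta_j<p_j$ by
$$p_j=\frac{L_j\delta_j}{L_j-m_j},\qquad \mu_jp_j\delta_j=A_j .$$
Then $\delta_j=\Theta(\sqrt{A_j})$, and in particular $\delta_j\ge T^3/C$.

Let $\mathcal U\subset\mathbb R^q$ be the convex hull of the vectors
$$u^{(j)}:=(m_1\delta_1,\dots,m_{j-1}\delta_{j-1},\,\mu_j\delta_j,\,0,\dots,0),\quad j=1,\dots,q,$$
and $u^{(q+1)}:=(m_1\delta_1,\dots,m_q\delta_q)$. For $\xi\in\mathbb R^q$, let
$$F(\xi):=\frac12\sum_jm_j\xi_j^2+\max_{u\in\mathcal U}\sum_j\Big((p_j-\xi_j)u_j-\frac{u_j^2}{2(L_j-m_j)}\Big).$$
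The maximizer $u(\xi)$ is unique, and
$$\partial_jF(\xi)=m_j\xi_j-u_j(\xi),\qquad0\le u_j(\xi)\le\mu_j\delta_j. \tag{17}$$

The function $F-\frac12\sum_j m_j\xi_j^2$ is convex because it is a maximum of affine functions. The function
$$\frac12\sum_jL_j\xi_j^2-F(\xi)=\min_{u\in\mathcal U}\sum_j\Big(\frac{((L_j-m_j)\xi_j+u_j)^2}{2(L_j-m_j)}-p_ju_j\Big)$$
is convex because it is a partial minimum of a jointly convex function. At $\xi=\delta$, the unconstrained maximizer in the definition of $F$ is $u^{(q+1)}\in\mathcal U$. Hence $\nabla F(\delta)=0$.

We claim that
$$\xi_j\le(\tau_j+\nu)\delta_j\ \text{ and }\ \xi_k\ge-\nu\delta_k\ \ \forall k>j\quad\Longrightarrow\quad u_k(\xi)=0\ \ \forall k>j. \tag{18}$$
Write $u(\xi)$ as a convex combination of the $u^{(i)}$, and suppose that some $i>j$ has positive weight. Then $u_j(\xi)<\mu_j\delta_j$. The gradient of the maximized expression at $u(\xi)$ has entries $\pi_k=p_k-\xi_k-u_k(\xi)/(L_k-m_k)$, which satisfy
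$$\pi_j>(\rho_j-\tau_j-\nu)\,p_j,\qquad\pi_k\le(1+\nu)\,p_k\quad(k>j).$$
Using $m_k=(1-\rho_k)\mu_k$ and $(1-\rho_k)A_k\le A_k-A_{k+1}$, we obtain
$$\begin{aligned}\langle\pi,u^{(j)}-u^{(i)}\rangle&>\rho_j(\rho_j-\tau_j-\nu)A_j-(1+\nu)\Big(\sum_{j<k<i}(1-\rho_k)A_k+A_i\Big)\\&\ge\rho_j(\rho_j-\tau_j-\nu)A_j-(1+\nu)A_{j+1}\ \ge\ 0 .\end{aligned}$$
Moving a small weight from $u^{(i)}$ to $u^{(j)}$ would therefore increase the maximum. This contradiction proves (18).

We now smooth $F$. Let $\varphi$ be a fixed smooth even probability density supported in $[-1,1]$. Let $\zeta$ have independent entries with density $\varphi(\cdot/T)/T$, and define
$$\tilde F(\xi):=\mathbb E\,F(\xi+\zeta),\qquad \tilde u(\xi):=\mathbb E\,u(\xi+\zeta).$$
Then $\mathrm{diag}(m_j)\preceq\nabla^2\tilde F\preceq\mathrm{diag}(L_j)$, and (17) holds for $\tilde F$ and $\tilde u$. Differentiating the density shows that $\nabla^2\tilde F$ has Lipschitz constant at most $(L\sqrt q/T)\int|\varphi'|$, which is at most $M/2$ for large $T$. Since $|\zeta_j|\le T\le\nu\delta_j$, (18) gives
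$$\xi_j\le\tau_j\delta_j\ \text{ and }\ \xi_k=0\ \ \forall k>j\quad\Longrightarrow\quad\tilde u_k(\xi)=0\ \ \forall k>j. \tag{19}$$

The minimizer $\tilde\delta$ of $\tilde F$ satisfies $\|\tilde\delta-\delta\|\le\|\nabla\tilde F(\delta)\|/m\le\kappa T\sqrt q$. Together with $A_{j+1}\le\rho^2A_j$, this gives
$$\tilde\delta_q>1,\qquad\|\tilde\delta\|^2\le CA_1. \tag{20}$$

*Step 2: Fitting the chain to the algorithm.* Let $t_1:=0$. While $t_j<t$, proceed as follows.

- If $t_j+1$ is loud, make coordinate $j$ tight and set $t_{j+1}:=t_j+1$.
- If $t_j+1$ is quiet, make coordinate $j$ padded. Let $t_{j+1}$ be the first loud time after $t_j$, or $t_j+D$ if that comes earlier.

Let $q$ be the first index with $t_q\ge t$, and make coordinate $q$ padded. Note that $q\le T+1$.

Run the algorithm on $\tilde F$ without noise, and call its iterates $\xi^k$. We show by induction on $j\le q$ that
$$\tilde u_i(\xi^k)=0\quad\text{for all } i\ge j \text{ and } k<t_j. \tag{21}$$
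By (5), this implies that $\xi_i^k=0$ for $i\ge j$ and $k\le t_j$.

The case $j=1$ is vacuous. Assume (21) for some $j<q$, and consider $k=t_j,\dots,t_{j+1}-1$ in order. For $i>j$, all earlier values of $\tilde u_i$ vanish, so $\xi_i^k=0$. If $k=t_j$, then $\xi_j^k=0$. If $k>t_j$, then coordinate $j$ is padded and $k$ is quiet, so the Cauchy–Schwarz inequality gives
$$\xi_j^k=\sum_{l=t_j}^{k-1}c_{kl}(m')\,\tilde u_j(\xi^l)\le\eta\sqrt D\,L\,\delta_j=\tau\delta_j .$$
In both cases (19) applies, which completes the induction. In particular,
$$\xi_q^k=0\quad\text{for all }k\le t. \tag{22}$$

At most $G(t)$ coordinates $j<q$ are padded. Each of $t_2,\dots,t_{q-1}$ is either loud or ends a run of $D$ quiet times, and these runs are disjoint. Therefore
$$q-2\le t-G(t)+\epsilon G(t)/2 .$$
The terms $2\nu$ in (16) change the product of the ratios $A_{j+1}/A_j$ by at most a constant factor, because $q\le T+1$. It follows from (15) that
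$$A_1\le CT^6\rho^{-2(q-1)-\epsilon G(t)}\le CT^6\rho^{-2(t-(1-\epsilon)G(t))}. \tag{23}$$

*Step 3: Hiding the minimizer.* Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ with $|\chi'|\le3$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $n=q+1+n'$ and write $x=(\xi,y,v)\in\mathbb R^q\times\mathbb R\times\mathbb R^{n'}$. Define
$$\begin{aligned}f(x)&:=\tilde F(\xi)+\frac{m'}2\big(y^2+\|v\|^2\big)-m'\theta\,\phi(x)\\ \phi(x)&:=\chi(\xi_q)\;r\sin(y/r)\,\big(1-\chi(\|v\|^2/r^2)\big).\end{aligned}$$
We have $|\partial_y\phi|\le1$ and $\|\nabla_v\phi\|\le6$. The operator norms of the second and third derivatives of $\phi$ are bounded by a constant that depends only on $r$.

The function $\phi$ involves only $(\xi_q,y,v)$. In these coordinates, the diagonal bounds on the Hessian of the remaining terms lie in $[m',L']\subset(m,L)$. Thus, for small $\theta$, we have $f\in\mathcal F$ for every $n'$.

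By (20), the minimizer is $x^\star=(\tilde\delta,y^\star,0)$, where $y^\star=\theta\cos(y^\star/r)$. For small $\theta$,
$$(1-\epsilon/8)\,\theta\le y^\star\le\theta. \tag{24}$$
By (9), (20), and (23), for large $T$,
$$\rho^{2(T-d_T)}\|x^\star\|^2\le CT^{-2}\le\sigma^2/(m^2N_T).$$
Hence (4) gives, for every $n'$,
$$\mathbb E\|z^T-x^\star\|^2\le\frac{2\sigma^2}{m^2N_T}=\frac{\epsilon^2\theta^2}{128}. \tag{25}$$

*Step 4: Counting the informative gradients.* Let $\mathcal S$ be the set of quiet times in $(t,T]$. Suppose, contrary to (10), that $|\mathcal S|<(1-\epsilon)N_T$. We keep $T$ and $\tilde F$ fixed and let $n'\to\infty$.

Consider an auxiliary run with the same noise, in which the term $-m'\theta\nabla\phi$ is included in the gradient only at times in $\mathcal S$. It coincides with the true run through time $T$ if its iterates satisfy both

(a) $\xi_q^k<1/2$ for all $k\le t$;

(b) $\|v^k\|>r$ for all loud $k\in(t,T)$.

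Indeed, every omitted term is then zero.

Up to time $t$, the $\xi$-component of the auxiliary run is a run on $\tilde F$. It depends continuously on finitely many noise entries, each of variance $\sigma^2/n\to0$. By (22), the probability of (a) tends to one.

For (b), equation (5) gives
$$v^k=-\sum_{l<k}c_{kl}(m')\,\tilde w^l,\qquad\tilde w^l:=w_v^l-\mathbf 1_{\{l\in\mathcal S\}}\,m'\theta\,\nabla_v\phi(x^l).$$
Let $P$ be the law of $(w_\xi^l,w_y^l,\tilde w^l)_{l<T}$, and let $P_0$ be the law of $(w^l)_{l<T}$. The terms of the first sequence before time $l$ determine $x^l$. Conditionally on them, its $l$th term is Gaussian with covariance $(\sigma^2/n)I$. The conditional mean is zero for $l\notin\mathcal S$ and has norm at most $12m\theta$ for $l\in\mathcal S$. The chain rule for relative entropy gives
$$\mathrm{KL}(P\,\|\,P_0)\le\frac{n}{2\sigma^2}\,|\mathcal S|\,(12m\theta)^2\le72K^2n .$$

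Under $P_0$, for loud $k$, the vector $v^k$ has independent centered Gaussian entries with a common variance of at least $\sigma^2\eta^2/n$. Let $E$ be the event that (b) fails. A chi-squared variable $X$ with $n'$ degrees of freedom satisfies the Chernoff bound $\mathbb P(X\le\varsigma n')\le(3\varsigma)^{n'/2}$ for $\varsigma>0$. Thus, for large $n'$,
$$P_0(E)\le T\Big(\frac{2r}{\sigma\eta}\Big)^{n'}=T\exp(-288K^2n').$$
The data processing inequality yields
$$P(E)\le\frac{\mathrm{KL}(P\,\|\,P_0)+\log2}{\log(1/P_0(E))}\le\frac{72K^2n+\log 2}{288K^2n'-\log T}\ \longrightarrow\ \frac14 .$$
The two runs therefore coincide with probability at least $3/4-o(1)$.

When they coincide, (5) and (6) show that the $y$-component of the output satisfies
$$|z_y^T|\le\Big|\sum_{k<T}\bar c_{Tk}(m')\,w_y^k\Big|+m'\theta\sqrt{|\mathcal S|\,V^T(m')}.$$
The first term tends to zero in probability. By (6) and (15), the second is at most
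$$(m'/m)\sqrt{1-\epsilon}\;\theta\le(1-\epsilon/4)\,\theta .$$
Comparing this with (24), we conclude that
$$\liminf_{n'\to\infty}\mathbb E\|z^T-x^\star\|^2\ge\frac34\Big(\frac{\epsilon\theta}{8}\Big)^2>\frac{\epsilon^2\theta^2}{128}.$$
This contradicts (25) and proves (10). ∎
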